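# The Power of SAT and QBF Solvers for Monte Carlo Planning in MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the choice of a near-optimal action in a Markov decision process with $K$ actions and horizon $H$, given by a simulator. Sampling alone needs $\Omega(K^H)$ simulator calls. We determine how much can be saved by calling SAT and QBF solvers, as Monte Carlo tree search with symbolic advice does. With formulas of quantifier depth $k$, a total formula size of $\Theta(\log K)^{H/k}$ is sufficient and necessary, up to polynomial factors. The constants in the base are absolute. Thus a SAT solver replaces the branching factor by its logarithm, and $k$ levels of quantifiers divide the horizon by $k$. The algorithm achieves relative error and extends to partial observation. The lower bound applies to every planner that treats the simulator as a black box, and remains exponential for two actions.

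## 1 Introduction

Markov decision processes (MDPs) that arise in applications are often too large to be solved offline. A common remedy is to plan online with a receding horizon: in the current state, one looks for an action that is almost optimal for the next $H$ steps. Sampling can do this at a cost that does not depend on the number of states [14]. It cannot avoid an exponential dependence on the horizon. With $K$ actions, a single rewarding path may be hidden among $K^H$ others.

Busatto-Gaston, Chakraborty and Raskin [7] bring solvers into this search. Their version of Monte Carlo tree search (MCTS) follows *symbolic advice*: a SAT solver samples paths that satisfy a specification, and a QBF solver prunes actions from which it cannot be enforced. Their experiments show large gains. However, their convergence bound has the same form with and without advice, so it does not measure what the solvers contribute. They also observe that quantifier alternations are the critical resource, and restrict the QBF lookahead for this reason.

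This raises two questions. Can a solver provably reduce the $K^H$ cost of planning in arbitrary MDPs? How much is each level of quantifiers worth? In a deterministic MDP, SAT formulas of polynomial size suffice. In a stochastic MDP a strategy is an exponentially large tree, and the answer is not clear.

**Contributions.** We answer both questions. We charge a planner for its simulator calls and for the total size of the formulas it submits, but not for the time spent inside the solver. With formulas of quantifier depth $k$, the optimal cost is
$$\Theta(\log K)^{H/k}$$
up to polynomial factors. The constants do not depend on $K$, $H$ or $k$.

The upper bound is Theorem 6. For $k=1$ it uses only SAT formulas with random parity constraints. It approximates the value with relative error, and therefore also covers partially observable MDPs (Corollary 7). It yields a selection advice that provably satisfies the optimality assumption of [7] (Corollary 8).

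The lower bound is Theorem 9, valid for $k$ up to order $H/\log H$. It covers any adaptive combination of sampling, approximate counting, symbolic sampling and QBF pruning that treats the simulator as a black box. For a fixed action set, polynomial cost is possible exactly when $k=\Omega(H/\log H)$ (Corollary 15).

Our notion of depth allows a quantified subformula to be named and reused. For prenex QBFs with $k$ blocks, we locate the exponent between $H/k$ and $H/\lceil k/2\rceil$.

**Related works.** Kearns, Mansour and Ng [14] give exponential upper and lower bounds for planning by sampling. Multilevel Monte Carlo methods improve the dependence on the precision [5], but remain subject to the $K^H$ barrier. The complexity of exact planning in succinct models is studied in [15, 18].

An MDP is an Arthur–Merlin game in which Merlin sends $\log K$ bits per round. The round collapse of Babai and Moran [2], as quantified by Goldreich, Vadhan and Wigderson [11], gives SAT formulas of size $(H\log K)^{O(H)}$ at constant precision. For fixed $K$ and large $H$, this exceeds $K^H$. The case of one decision is solved with parity constraints by Xue et al. [21] and by Fremont, Rabe and Seshia [9], building on [12, 20]. Our algorithm starts from these constructions and makes them nest without losing a factor $H$ per step. It spends precision only on values that are close to a threshold, an idea known from nested simulation [6, 10].

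The closest lower bound is that of Aiello, Goldwasser and Håstad [1]. They separate interactive proofs with an unbounded number of rounds from the polynomial hierarchy, relative to an oracle. Their messages have polynomial length, which corresponds to exponentially many actions. We need a different construction to handle a constant number of actions and to obtain the right base. Its analysis uses the replacement argument of McDiarmid [17], Razborov's encoding proof [19] of Håstad's switching lemma [13], and a decision tree construction from [4].

## 2 Preliminaries

### 2.1 Markov decision processes

**Definition 1 (MDP).** An MDP has states $S=\{0,1\}^n$ and actions $A=\{1,\dots,K\}$, where $2\le K\le 2^n$. It is given by a *simulator*, which consists of two functions
$$\mathsf{next}:S\times A\times\{0,1\}^n\to S,\qquad R_T:S\to[0,1].$$
Playing $a$ in $s$ leads to $\mathsf{next}(s,a,\omega)$ for a uniform $\omega$. The terminal rewards $R_T(s)$ are multiples of $2^{-n}$.

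Rewards on transitions can be handled by storing their running sum in the state, with total rewards normalised to $[0,1]$ as in [7]. The optimal values are given by $V_0=R_T$ and
$$Q_h(s,a)=\mathbb E_\omega\big[V_{h-1}(\mathsf{next}(s,a,\omega))\big],\qquad V_h(s)=\max_a Q_h(s,a).$$
We write $\kappa=\lceil\log_2K\rceil$.

### 2.2 Solvers and planners

**Definition 2 (Queries and planners).** A *query* is a list of definitions
$$\Phi(x):=\exists z\ C(x,z).$$
Here $C$ is a Boolean circuit that may contain negations, simulator gates, and gates for predicates defined earlier in the list. The last predicate has no free variable, and the solver returns its truth value.

The *depth* of $\Phi$ is one plus the largest depth of a predicate used in $C$, or $1$ if there is none. The *size* of a query is its total number of variables, gates and wires.

A *planner of depth $k$* is a randomised algorithm that accesses the MDP only through simulator calls and queries whose predicates have depth at most $k$. Its *cost* is the number of simulator calls plus the total size of its queries, in the worst case.

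This follows the usual definition of the polynomial hierarchy by nested oracles. When a circuit for the simulator is available, it can be substituted for the simulator gates. A query of depth $1$ then becomes an ordinary SAT instance. A prenex QBF with $k$ blocks can be evaluated by a query of depth $k$, at the price of a factor $O(k)$ in size.

**Example 3.** Consider the algorithm of [7], with an advice written in terms of the simulator. Sampling paths that satisfy the advice uses queries of depth $1$, since hashing-based samplers [8] only add constraints to the formula. Enforcing the advice for $h$ steps uses queries of depth at most $2h$.

We use two standard constructions.

- The maps $y\mapsto Ty+y_0$ on $\mathbb F_2^p$, with $T$ a Toeplitz matrix, form a pairwise independent hash family. A member is described by $3p-1$ bits. It can be evaluated from its description by a circuit of size $p\cdot\mathrm{polylog}(p)$, using fast polynomial multiplication [16].
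- A network of $O(p\log^2p)$ comparators sorts $p$ items [3].

## 3 Planning with a SAT solver

In this section $R_T$ takes values in $[2^{-n},1]$, and hence so does every $V_h$.

The value $Q_h(s,a)$ is the probability that a uniform threshold $t\in(0,1]$ lies below the value of the next state. So $Q_h(s,a)^N$ is the density of a set of $N$-tuples of pairs $(\omega,t)$, and parity constraints can test this density. For relative precision $\eta$, taking $N=O(\kappa/\eta)$ overcomes a union bound over the actions.

The formula must then certify $N$ claims of the form $V_{h-1}(s')\ge t$. Certifying all of them at precision $\eta$ would multiply its size by $\kappa/\eta$ at each step. However, only about $\kappa2^j$ of the claims hold with a relative margin below $2^j\eta$, and a claim with that margin needs a formula about $4^j$ times smaller. Summing over $j$ leaves a factor $O(\kappa)$ per step.

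Fix integers $h_0,\ell_0\ge1$ and $q\ge n+2(\ell_0+6h_0)$. Let $\tau=2^{-q}$, and let $\Theta$ be the set of multiples of $\tau^2$ in $(0,1]$. A *seed* is a string $\nu$ of $n+7q$ bits. A pair $(h,\ell)$ is *admissible* if $0\le h\le h_0$ and $1\le\ell\le\ell_0+6(h_0-h)$.

**Proposition 4.** *A randomised algorithm builds, for each admissible pair, a predicate $\mathsf{Test}_{h,\ell}(s,v,\nu)$ of depth $1$, in time and size $(10^6\kappa)^h4^\ell\,\mathrm{poly}(q)$. With probability at least $1-\tau$, for all admissible pairs, all $s\in S$ and all $v\in\Theta$,*
$$\mathbb P_\nu\Big[\mathsf{Test}_{h,\ell}(s,v,\nu)\ne\big(V_h(s)\ge v\big)\Big]\le\exp\Big(1-2^\ell\Big|\ln\frac{V_h(s)}v\Big|\Big)+\tau.\tag{1}$$
*The predicates use $R_T$ only through comparisons $R_T(s')\ge v'$, which occur positively.*

**Tickets.** The predicate $\mathsf{Test}_{0,\ell}$ is the comparison $R_T(s)\ge v$. For $h\ge1$, let
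$$\eta=2^{-\ell},\qquad L=\ell+6,\qquad N=4\kappa2^\ell.$$
For each *level* $i\in\{1,\dots,L\}$, write $j=L-i$ and set
$$d_i=(2j+1)2^{-i},\qquad N_i=32(j+1)(j+2)\,d_iN=2\kappa(j+1)(j+2)(2j+1)2^j.$$
Let $c_i$ be a multiple of $\tau$ in $[e^{d_i},e^{d_i}+2\tau]$.

A *ticket* is a triple $(\omega,t,\nu')$, where $\omega\in\{0,1\}^n$, $t\in\{\tau,2\tau,\dots,1\}$ and $\nu'$ is a seed. We identify the set $Z$ of tickets with $\{0,1\}^m$, where $m=2n+8q$. For a given pair $(s,a)$, a ticket *passes level $i$* if $c_it\le1$ and
$$\mathsf{Test}_{h-1,i}\big(\mathsf{next}(s,a,\omega),\,c_it,\,\nu'\big)$$
holds. A tuple in $Z^N$ is *certified* for $(s,a)$ if its entries lie in a union $Z_1\cup\dots\cup Z_L$, where each $Z_i$ is a set of at most $N_i$ tickets that pass level $i$.

**The formula.** Draw a uniform affine map over $\mathbb F_2$ from seeds to descriptions of Toeplitz hash functions on $Nm$ bits. These maps are independent for different pairs $(h,\ell)$. Let $g_\nu$ be the hash function associated with $\nu$.

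Let $\chi(v)\in[0,Nm]$ be an integer within $1$ of $N\log_2(v|Z|)$, computed by a circuit of size $\mathrm{poly}(q)$. It exists because $1\le v|Z|\le 2^m$. We define $\mathsf{Test}_{h,\ell}(s,v,\nu)$ as the following statement:

> There are an action $a$ and a tuple $y\in Z^N$, certified for $(s,a)$, such that the first $\chi(v)$ bits of $g_\nu(y)$ are zero.

**Theoretical analysis.** The main point is that neither the limits $N_i$ nor the errors of the recursive tests distort the count by much. The proof is in Appendix A.

**Lemma 5.** *Assume that (1) holds for the pairs $(h-1,i)$ with $1\le i\le L$. Then, for all $(s,a)$, the number of certified tuples lies between*
$$\tfrac12\big(e^{-\eta/8}\,Q_h(s,a)\,|Z|\big)^N\quad\text{and}\quad\big(e^{\eta/8}\,Q_h(s,a)\,|Z|\big)^N.$$

*Proof of Proposition 4.* We prove (1) by induction on $h$. The test is exact for $h=0$. Fix predicates for $h-1$ that satisfy (1), fix $s$ and $v$, and let $\Delta=|\ln(V_h(s)/v)|$. There is nothing to prove if $\Delta<\eta$, so assume $\Delta\ge\eta$.

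First suppose that the hash function is uniform in the Toeplitz family. If $v>V_h(s)$, a union bound over actions and certified tuples bounds the probability of acceptance by
$$K\big(e^{\eta/8}V_h(s)|Z|\big)^N2^{-\chi(v)}\le2K\,e^{-N(\Delta-\eta/8)}.$$
If $v<V_h(s)$, let $W$ be the set of certified tuples for an optimal action. By pairwise independence and Chebyshev's inequality, the probability of rejection is at most
$$2^{\chi(v)}/|W|\le4\,e^{-N(\Delta-\eta/8)}.$$
Both bounds are at most $2^{\kappa+1}e^{-2\kappa\Delta/\eta}\le e^{1-\Delta/\eta}$.

The functions $g_\nu$ are uniform and pairwise independent as $\nu$ varies. By Chebyshev's inequality, the fraction of seeds that give a wrong answer exceeds its mean by more than $\tau$ with probability at most $2^{-n-7q}\tau^{-2}$. There are $2^n\tau^{-2}$ pairs $(s,v)$ and at most $q^2\le\tau^{-2}$ admissible pairs. The total failure probability is therefore at most $\tau$.

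It remains to bound the size. The circuit guesses $a$ and $y$. For each $i$ it also guesses $N_i$ registers, each holding a ticket and an activity bit. It requires every active register to pass its level, using one copy of $\mathsf{Test}_{h-1,i}$ per register. These copies occur positively, so their existential quantifiers can be moved to the front.

The circuit must also check that every entry of $y$ occurs in an active register. It sorts the entries together with the active registers, putting registers first among equal tickets, and checks that every entry equals its predecessor.

Apart from the recursive copies, all of this has size at most $2^\ell\pi$ for some $\pi=\mathrm{poly}(q)$. Hence
$$\mathrm{size}(h,\ell)\le2^\ell\pi+\sum_iN_i\,\mathrm{size}(h-1,i).$$
Since $\sum_{j\ge0}(j+1)(j+2)(2j+1)2^{-j}=112$, we have
$$\sum_iN_i4^i\le224\,\kappa\,4^{\ell+6}\le(10^6-1)\,\kappa\,4^\ell.$$
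By induction, $\mathrm{size}(h,\ell)\le(10^6\kappa)^h4^\ell\pi$. The construction time obeys the same recurrence. ∎

## 4 Planning with a QBF solver

With more quantifiers, we can cut the horizon into $k$ pieces. The approximate value function of each piece serves as the terminal reward of the piece before it.

**Theorem 6.** *For every $k\ge1$ there is a planner of depth $k$ whose cost and running time are*
$$(10^6\kappa)^{H/k}\cdot\mathrm{poly}(n,H,1/\epsilon),$$
*where $0<\epsilon\le1$ and the polynomial does not depend on $k$. With probability at least $2/3$, it returns a number $\widetilde V$ and an action $a$ such that*
$$|\widetilde V-V_H(s_0)|\le\epsilon V_H(s_0)\qquad\text{and}\qquad Q_H(s_0,a)\ge(1-\epsilon)V_H(s_0).$$
*Within the same bound, its queries can be written as prenex QBFs with at most $2k-1$ blocks.*

*Proof.* We may assume $k\le H$. We first estimate the value when $R_T\ge2^{-n}$.

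Write $H=h_1+\dots+h_k$ with $1\le h_d\le\lceil H/k\rceil$, and let $\delta=\epsilon/(4k)$. Choose a grid $\Gamma\subseteq[2^{-n},1]$ that contains both endpoints and has consecutive ratios at most $e^\delta$. We can take $O(n/\delta)$ dyadic numbers of $n+O(\log(1/\delta))$ bits.

Let $\zeta=2^{-n}/(10k|\Gamma|)$, and let $\ell_0\ge1$ be least with $\exp(1-2^{\ell_0}\delta)\le\zeta$. Let $q\ge n+2(\ell_0+6H)$ be least with $\tau\le\zeta$ and $\Gamma\subseteq\Theta$. Both $2^{\ell_0}$ and $q$ are polynomial in $n$, $H$ and $1/\epsilon$.

Set $W_0=R_T$. For $d=1,\dots,k$, let $U_d$ be the optimal value for horizon $h_d$ and terminal reward $W_{d-1}$. Apply Proposition 4 to this terminal reward, draw a seed $\nu_d$, and define
$$\Phi_d(s,v):=\mathsf{Test}_{h_d,\ell_0}(s,v,\nu_d),\qquad W_d(s)=\max\big(\{2^{-n}\}\cup\{v\in\Gamma:\Phi_d(s,v)\}\big).$$
For $d\ge2$, a comparison $W_{d-1}(s')\ge v'$ takes $|\Gamma|$ gates for $\Phi_{d-1}$. So $\Phi_d$ has depth $d$, and the list of definitions has the announced size. The rounding of $H/k$ is absorbed by the polynomial, since $\kappa\le n$.

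By (1) and a union bound, except with probability $\tau+2^n|\Gamma|\cdot2\zeta\le0.3/k$, the predicate $\Phi_d(s,v)$ is correct for all $s$ and all $v\in\Gamma$ with $|\ln(U_d(s)/v)|\ge\delta$. In that case $e^{-2\delta}U_d\le W_d\le e^{\delta}U_d$.

Optimal values are monotone and homogeneous in the terminal reward. Hence, with probability at least $0.7$, the number $W_k(s_0)$ is within a factor $e^{2k\delta}\le1+\epsilon$ of $V_H(s_0)$. It is computed with $|\Gamma|$ queries. Taking the median of independent runs reduces the failure probability exponentially.

For general rewards, a nonzero value is at least $v_0=2^{-n(H+1)}$. Raise all smaller rewards to a fixed power of two in $[\epsilon v_0/16,\epsilon v_0/8]$, and enlarge $n$ accordingly. Run the estimator with precision $\epsilon/8$, and return $0$ if its result is below $v_0/2$.

To find an action, store in the initial state an interval of permitted first actions. An action outside the interval is treated as its first element. Split the interval in two, estimate both values with precision $\epsilon/(4\kappa)$, and keep the half with the larger estimate. After at most $\kappa$ rounds one action remains, and its value is at least $(1-\epsilon)V_H(s_0)$.

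Finally, the comparisons in $\Phi_d$ occur positively. Each comparison $W_{d-1}(s')\ge v'$ that is needed can be witnessed by some $v''\in\Gamma$ with $v''\ge v'$. Unless $v''=2^{-n}$, this leaves the obligation $\Phi_{d-1}(s',v'')$. A universally quantified index selects one obligation, which is passed to a single copy of $\Phi_{d-1}$. This gives a prefix $\exists\forall\exists\cdots\exists$ with $2k-1$ blocks. ∎

**Partial observation.** Suppose that the simulator also gives an $n$-bit observation of each state, and that strategies see only past actions and observations.

**Corollary 7.** *Theorem 6 holds for partially observable MDPs.*

*Proof.* Define an MDP $M'$ whose state records the history. In each of the first $H$ steps, the environment answers the action with a uniform $n$-bit string. In step $H+1$ it draws $\omega_1,\dots,\omega_H$. The terminal reward replays the chosen actions with this randomness. It equals the original reward if the resulting observations are the recorded strings, and $0$ otherwise.

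Strategies for the first $H$ steps of $M'$ are exactly the observation-based strategies, and the last action is irrelevant. The expected reward of every strategy is multiplied by $2^{-nH}$. Relative errors are unaffected, so it suffices to apply Theorem 6 to $M'$. ∎

**Selection advice.** In [7], an advice is *strongly enforceable* if its paths are those of a nondeterministic strategy that always allows some action. It satisfies the *optimality assumption* if it allows an optimal strategy. The latter is a hypothesis in [7]. Solvers can guarantee it while pruning every action that is noticeably suboptimal.

**Corollary 8.** *One can draw an advice that, with probability at least $2/3$, is strongly enforceable, satisfies the optimality assumption, and allows only strategies within $\epsilon$ of the optimal value. Deciding whether it allows an action has the depth and cost stated in Theorem 6.*

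*Proof.* Let $\delta=\epsilon/(4H)$. Take medians of $O(n+\log H)$ runs with fixed coins. With probability at least $2/3$, this gives estimates $\widetilde V_h(s)$ and $\widetilde Q_h(s,a)$ with error at most $\delta$ for all $h\le H$, $s$ and $a$. With $h$ steps left, allow $a$ in $s$ if $\widetilde Q_h(s,a)\ge\widetilde V_h(s)-2\delta$. Every optimal action is allowed, and every allowed action loses at most $4\delta$. ∎

## 5 A matching lower bound

**Theorem 9.** *There are absolute constants $c,C>0$ with the following property. For all $K\ge2$, $k\ge1$ and $H\ge Ck\ln(2k)$, there is an $n=O(H\log(KH))$ such that any planner of depth $k$ that estimates $V_H(s_0)$ within $1/8$, with probability at least $2/3$ on every MDP with these parameters, has cost at least*
$$(1+c\ln K)^{H/k-10}.$$
*The same holds for planners that return an action $a$ with $Q_H(s_0,a)\ge V_H(s_0)-1/8$.*

The hard MDP is a fixed tree. Only the rewards at its leaves are unknown, and they are $0$ or $1$. We hide a winning strategy among *decoys*. A decoy has a small value, but can supply essentially any short evidence that a winning strategy can. We then show that each layer of decoys neutralises one level of quantifiers.

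### 5.1 The hard instances

Let $b=\frac12\ln K$ and $\alpha=32\ln\ln K/\ln K$. Fix a power of two $K_0$ such that all $K\ge K_0$ satisfy $b\ge64$, $\alpha\le1$ and $(b/16)^\alpha\le2$. Until the last paragraph of the proof we assume $K\ge K_0$. Set
$$r=\Big\lfloor\frac{H/k-5}{1+\alpha}\Big\rfloor,\qquad w=\big\lfloor(b/16)^r\big\rfloor,\qquad g=\Big\lceil\frac{8\ln w}{\ln K}\Big\rceil,\qquad J=K^g\ge w^8.$$
If $C$ is large enough, then $w\ge e^r\ge1000k$. Let $D$ be a power of two, polynomial in $H$ and $\log K$, such that
$$(KD)^{H+1}\exp\big(-D/(200H^2)\big)\le0.01.\tag{2}$$

**The tree.** We use the following pieces.

- A *fan* consists of $g$ deterministic steps and has $J$ leaves.
- A *section* consists of $r$ steps in which each action leads to one of $D$ new children, chosen uniformly. Its leaves are called *ends*.
- A *slot* is a section with a fan attached to each end.
- A *block* is a fan with a slot attached to each leaf.
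- A *stage* is a block with a fan attached to each leaf.

The tree $\mathcal T$ is a fan followed by $k$ layers of stages. Its leaves are absorbing, and its internal nodes have terminal reward $0$. From $s_0$, action $1$ leads to the root of $\mathcal T$. All other actions lead to a sink with reward $1/2$.

The height is $1+g+k(r+3g)\le k\big((1+\alpha)r+5\big)\le H$. States can be encoded with $O(H\log(KD))$ bits, and unused strings are sinks with reward $0$.

**Labelling a slot.** We define two distributions on $0/1$ labellings of the leaves of a slot. Both start by marking a uniform leaf in each of its fans. Only marked leaves can receive the label $1$.

- *Planted distribution $\mathcal Y$.* Choose a uniform action $\sigma(u)$ at each internal node $u$ of the section. Label $1$ the marked leaves below the ends that are compatible with $\sigma$.
- *Decoy distribution $\mathcal N$.* Give each transition of the section an independent exponential *score* of mean $1$. An end is *successful* if the scores on its path sum to at least $4r$. Discard each end independently with probability $w^{-4}$. Label $1$ the marked leaves below the remaining successful ends.

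**Labelling the tree.** Two random operations pass a bit $y$ from the root of a piece to its leaves.

- *Hiding, in a fan.* Mark a uniform leaf. It receives $y$, and the other leaves receive $0$.
- *Planting, in a block.* Let $x^0$ label the $J$ slots by independent decoys. Obtain $x^1$ from $x^0$ by relabelling a uniform slot with a sample of $\mathcal Y$. With probability $1/w$ the block is *cancelled*, and we set $x^1=x^0$ instead. The leaves receive $x^y$.

All random choices are independent, and are made without looking at any label. Put a bit $\xi$ at the root of $\mathcal T$ and hide it in the top fan. In each stage, apply planting and then hiding. The labels of the leaves of $\mathcal T$ are their terminal rewards.

**Lemma 10.** *With probability at least $0.99$, the value of $\mathcal T$ is at least $0.9$ if $\xi=1$, and at most $0.1$ if $\xi=0$.*

*Proof.* If $\xi=1$, follow the marked leaves, the planted slots and their strategies $\sigma$. The reward is $1$ unless the play meets a cancelled block. The expected loss is at most $k/w\le0.001$, and Markov's inequality applies.

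If $\xi=0$, a play can earn $1$ only by crossing a successful end of a decoy. For a node $u$ in the section of a decoy, let $U(u)$ be the probability that the score accumulated up to $u$, completed by fresh scores, reaches $4r$. At the root of the section, a Chernoff bound gives $U\le2^re^{-2r}\le e^{-r}$.

Given the scores up to $u$, the values of $U$ at the $D$ children of $(u,a)$ are independent with mean $U(u)$. By Hoeffding's inequality and (2), with probability at least $0.99$ their average is at most $U(u)+1/(20H)$ for all pairs $(u,a)$ in all decoys. Every strategy then crosses a successful end with probability at most $k\big(e^{-r}+r/(20H)\big)\le0.1$. ∎

### 5.2 Decoys imitate planted strategies

**Lemma 11.** *Let $\mathcal E$ be a family of sets of ends of a section, each of size at most $w$. Then*
$$\mathbb P[\text{some }E\in\mathcal E\text{ has only successful ends}]\ge(1-w^{-3})\,\mathbb P[\text{some }E\in\mathcal E\text{ is compatible with }\sigma].$$

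*Proof.* We may assume that each $E\in\mathcal E$ is nonempty and compatible with some strategy. At a node $u$ above an element of $E$, the set $E$ then uses a single action $a_E(u)$. Among the elements of $E$ below $u$, let $f_E(u,i)$ be the fraction that lie below the $i$-th outcome of this action. These fractions sum to $1$ at each node. Their product along the path to any element of $E$ is $1/|E|$.

Let $r_0=\lfloor r/b\rfloor$. An *offer* consists of a set $E\in\mathcal E$ and one request at each node $u$ above an element of $E$. The request is either *weak*, namely $a_E(u)$, or *strong*, namely $(a_E(u),f_E(u,\cdot))$. At most $r_0$ requests may be weak on each path. An offer is *accepted* if all its requests are granted.

Each node operates independently, in one of two modes.

- In *planted mode*, $u$ draws $\sigma(u)$, and is independently *faulty* with probability $(1-e^{-b})^K$. It grants the weak request $\sigma(u)$. Unless it is faulty, it also grants all strong requests with action $\sigma(u)$.
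- In *decoy mode*, $u$ draws the scores of its outgoing transitions. It grants all weak requests. It grants $(a,f)$ if, for every $i$, the $i$-th outcome of $a$ has score at least $bf(i)$. This has probability $e^{-b}$.

Switching one node from planted mode to decoy mode cannot decrease the probability that some offer is accepted. To see this, fix all other nodes. The event is then either certain, or says that $u$ grants a request from some fixed set. If this set contains a weak request, decoy mode succeeds surely. Otherwise, let $p$ be the number of distinct actions in it. By concavity in $p$,
$$1-(1-e^{-b})^p\ \ge\ \frac pK\big(1-(1-e^{-b})^K\big).$$
The left side is a lower bound for the success probability in decoy mode. The right side is the success probability in planted mode.

Suppose that all nodes are in planted mode, and fix $\sigma$ and a compatible $E$. Making weak requests exactly at the faulty nodes gives an accepted offer, unless a path to $E$ has more than $r_0$ faulty nodes. A node is faulty with probability at most $\exp(-e^b)$. So this exception has probability at most $w2^r\exp(-re^b/b)\le w^{-3}$, using $w\le b^r$ and $b\ge64$.

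Suppose now that all nodes are in decoy mode and that an offer with set $E$ is accepted. Note that $w\le(b/16)^r\le(b/8)^{r-r_0}$. On the path to any element of $E$, choose $r-r_0$ strong requests. The product of their fractions is at least $1/w$. By the inequality of arithmetic and geometric means, the score of the path is at least
$$b\,(r-r_0)\,w^{-1/(r-r_0)}\ge8(r-r_0)\ge4r.$$
Thus all ends in $E$ are successful. Switching the nodes one at a time proves the lemma. ∎

A *term* is a consistent conjunction of literals. A *$w$-DNF* is a disjunction of any number of terms, each with at most $w$ literals. We always fix an order on the terms.

**Lemma 12.** *Every $w$-DNF $G$ over the leaves of a slot satisfies $\mathbb P_{\mathcal N}[G]\ge(1-3w^{-3})\,\mathbb P_{\mathcal Y}[G]$.*

*Proof.* Let $G^+$ be obtained from $G$ by deleting all negative literals. Once the marks are fixed, $G^+$ describes a family of sets of at most $w$ ends. A given set avoids being discarded with probability at least $1-w^{-3}$. Lemma 11 therefore gives
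$$\mathbb P_{\mathcal N}[G^+]\ge(1-w^{-3})^2\,\mathbb P_{\mathcal Y}[G^+]\ge(1-w^{-3})^2\,\mathbb P_{\mathcal Y}[G].$$

Changing a $1$ into a $0$ multiplies the $\mathcal N$-probability of a labelling by at least $w^4$. Indeed, given the scores, the fans are independent. A fan below a successful end has a $1$ at a given leaf with probability at most $1/J\le w^{-8}$, and has no $1$ with probability $w^{-4}$.

For a term $\theta$ of $G$, let $X_\theta$ be the set of labellings for which $\theta$ is the first term whose positive literals all hold. Setting the negated variables of $\theta$ to $0$ maps $X_\theta$ into itself and makes $\theta$ true. The preimages of a labelling $x$ have total probability at most $(1+w^{-4})^w\mathcal N(x)$. Summing over $\theta$, we get
$$\mathbb P_{\mathcal N}[G]\ge(1+w^{-4})^{-w}\,\mathbb P_{\mathcal N}[G^+]\ge(1-w^{-3})\,\mathbb P_{\mathcal N}[G^+].\qquad∎$$

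### 5.3 Removing the quantifiers

In the next two lemmas, an operation is applied independently to many fans or blocks. We write $\rho$ for its random choices, $y$ for the vector of bits at the roots, and $\rho(y)$ for the resulting labels.

**Lemma 13 (Hiding).** *Let $F$ be a decision tree of height at most $w^4$ over the leaves of a family of fans. There is a decision tree $F_\rho$ of height at most $w$, determined by $F$ and $\rho$, such that $\mathbb P_\rho[F_\rho(y)\ne F(\rho(y))]\le2^{-w}$ for every fixed $y$.*

*Proof.* We may assume that $F$ never repeats a query. Simulate it, answering $0$ at unmarked leaves and reading a bit of $y$ at marked ones. Give up if more than $w$ bits are needed. Given the past, each query hits a marked leaf with probability at most $1/(J-w^4)$. So $w$ hits occur with probability at most $\big(w^4/(J-w^4)\big)^w\le2^{-w}$. ∎

**Lemma 14 (Switching).** *Let $F$ be a $w$-DNF over the leaves of a family of blocks. There is a decision tree $F_\rho$ of height at most $w^3$, determined by $F$ and $\rho$, such that $\mathbb P_\rho[F_\rho(y)\ne F(\rho(y))]\le2^{-w}$ for every fixed $y$.*

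The proof is in Appendix B. The only property of $\mathcal Y$ and $\mathcal N$ that it uses is Lemma 12.

*Proof of Theorem 9.* By Lemma 10, either kind of planner lets us guess $\xi$ correctly with probability at least $0.66$, for both values of $\xi$. Suppose that its cost is $T\le w/4$, and fix its coins.

The transitions are known, so each simulator call or simulator gate depends on at most one leaf label. The planner is therefore a binary decision tree of height at most $T$. It contains fewer than $2^T$ queries in all.

An *atom* is either a leaf label, which has depth $0$, or a value $\Phi(x)$ of a predicate defined in one of these queries. An *instance* is a value $C(x,z)$ of one of the defining circuits. There are at most $T4^T\le8^T$ instances, and at most as many atoms of positive depth.

Number the layers of stages $1,\dots,k$ from the bottom. Let $x^{(d)}$ be the labels at the roots of layer $d$, and let $x^{(0)}$ be the leaf labels. By induction on $d$, we associate with every atom of depth at most $d$ a decision tree over $x^{(d)}$ of height at most $w^3$. These trees depend only on the random choices in layers $1,\dots,d$. The case $d=0$ is immediate.

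An instance that defines a predicate of depth $d$ can be evaluated by reading at most $T$ atoms of smaller depth. Substituting their trees gives a tree over $x^{(d-1)}$ of height at most $w^4$. Apply Lemma 13 to the hiding operation of layer $d$. This reduces the height to $w$.

An atom of depth $d$ is a disjunction of instances, so it is now represented by a $w$-DNF. Apply Lemma 14 to the planting operation of layer $d$. This gives a tree over $x^{(d)}$ of height at most $w^3$. The trees of the older atoms keep their height, because each bit of $x^{(d-1)}$ is a function of one bit of $x^{(d)}$.

In each application of a lemma, $F$ depends only on choices made below the operation, and $y$ only on choices made above it. Both are thus independent of $\rho$. Every instance and every atom of positive depth is treated once. Hence all the trees are correct on the actual labels, except with probability at most
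$$2\cdot8^T2^{-w}\le2^{1-w/4}.$$

Substituting the final trees into the planner gives a tree over $x^{(k)}$ of height at most $w^4$. It is independent of the mark in the top fan and does not depend on $\xi$. If $\xi=0$, then $x^{(k)}$ is zero. If $\xi=1$, it has a single $1$ at a uniform position among $J$. So the probabilities of guessing $1$ in the two cases differ by at most
$$w^4/J+2\cdot2^{1-w/4}<0.01.$$
This remains true after averaging over the coins, which is a contradiction. Therefore $T>w/4$.

By the choice of $K_0$, we have $(b/16)^{1/(1+\alpha)}\ge b/32\ge2$. Also $r\ge(H/k-7)/(1+\alpha)$. Thus
$$T>\frac w4\ge\frac18\Big(\frac b{32}\Big)^{H/k-7}\ge\Big(\frac{\ln K}{64}\Big)^{H/k-10},$$
which proves the theorem for $K\ge K_0$.

For $2\le K<K_0$, use the construction with $K_0$ actions and horizon $H'=\lfloor H/\log_2K_0\rfloor$. Replace each decision by $\log_2K_0$ binary decisions, and let surplus actions duplicate action $2$. The unknown labels and the value of $\mathcal T$ are unchanged. The same argument gives $T\ge2^{H'/k-10}$, which implies the stated bound for suitable absolute constants $c$ and $C$. ∎

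**Corollary 15.** *Fix $K\ge2$ and additive precision $1/8$. Planning with cost $\mathrm{poly}(n,H)$ is possible at depth $k=k(H)$ if and only if $k=\Omega(H/\log H)$. The same holds for prenex QBFs with $k$ blocks.*

*Proof.* Sufficiency follows from Theorem 6. Conversely, either $H<Ck\ln(2k)$, or Theorem 9 forces $H/k=O(\log H)$. In both cases $k=\Omega(H/\log H)$. ∎

## 6 Conclusion and future works

We have determined the worst-case benefit of SAT and QBF solvers for planning with a simulator. They reduce the branching factor from $K$ to $\Theta(\log K)$ and the horizon from $H$ to $H/k$, and no black-box use of them does better. A larger gain from symbolic advice must come from the structure of the application. Removing the black-box assumption would be difficult: for explicit circuits, a superpolynomial lower bound on running time would separate P from PSPACE.

Our bounds concern growth rates. The constant $10^6$ is far too large for practical use, and the running time of the solver is not counted. It would be useful to know whether certifying claims according to their margins also helps at realistic sizes. On the theoretical side, the factor of at most two in the exponent for prenex QBFs remains open for $k\ge2$.

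## A Counting certified tuples

*Proof of Lemma 5.* Let $\lambda=2^{-L}=\eta/64$. Fix $\omega$, and let $V'=V_{h-1}(\mathsf{next}(s,a,\omega))$. Probabilities are over $(t,\nu')$, and $j=L-i$ throughout.

We have $V'\ge2^{-n}$, $\tau\le2^{-n}\lambda^2$ and $L\ge7$. It follows that
$$\tau\le\lambda V'/100\qquad\text{and}\qquad L\tau\le\lambda V'/16.$$
From the definitions,
$$e\,c_i^{-2^i}\le e^{-2j},\qquad c_i\le e^{d_i+2\tau},\qquad\sum_{i=1}^Le^{-2j}2^{-i}\le\frac{\lambda}{1-2e^{-2}}\le1.4\lambda.$$

**Upper bound.** The event $t\le V'$ has probability at most $V'$. For a fixed $t>V'$, inequality (1) bounds the probability of passing level $i$ by $e^{-2j}(V'/t)^{2^i}+\tau$. Comparison with an integral gives
$$\sum_{t>V'}\tau\,(V'/t)^{2^i}\le\tau+\frac{V'}{2^i-1}\le3\cdot2^{-i}V'.$$
The probability of passing some level is therefore at most
$$V'+4.2\lambda V'+L\tau\le(1+5\lambda)V'\le e^{\eta/8}V'.$$
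Averaging over $\omega$, at most $e^{\eta/8}Q_h(s,a)|Z|$ tickets pass some level. Every entry of a certified tuple is one of them.

**Lower bound.** The *rank* of a ticket is the least $i$ with $t\le t_i:=V'/c_i^2$, if there is one. A ticket is *good* if it has a rank $i$ and passes level $i$. Since $d_L=\lambda$, the probability of having a rank is at least $t_L-\tau\ge(1-3\lambda)V'$.

For a fixed $t\le t_i$, inequality (1) bounds the probability of failing level $i$ by
$$e\,(c_it/V')^{2^i}+\tau\le e^{-2j}(t/t_i)^{2^i}+\tau.$$
Moreover,
$$\sum_{t\le t_i}\tau\,(t/t_i)^{2^i}\le\tau+2^{-i}t_i\le2\cdot2^{-i}V'.$$
So the probability of having a rank without being good is at most $2.8\lambda V'+\tau\le3\lambda V'$. Averaging over $\omega$, the density of good tickets is at least
$$(1-6\lambda)\,Q_h(s,a)\ge e^{-\eta/8}\,Q_h(s,a).$$

Next, rank $i$ has probability at most $13d_iV'$. For $i=1$ this holds because $d_1\ge1$. For $i\ge2$, rank $i$ requires $t_{i-1}<t\le V'$. Since $d_{i-1}\le6d_i$, this has probability at most
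$$2(d_{i-1}+2\tau)V'+\tau\le13d_iV'.$$
Hence the fraction of good tickets that have rank $i$ is at most $13d_i/(1-6\lambda)\le16d_i$.

Take a uniform $N$-tuple of good tickets. By Markov's inequality, it has more than $N_i$ entries of rank $i$ with probability at most
$$\frac{16d_iN}{N_i}=\frac1{2(j+1)(j+2)}.$$
These probabilities sum to at most $1/2$. So at least half of the tuples of good tickets are certified. ∎

## B The switching lemma

*Proof of Lemma 14.* Let $x_i^0,x_i^1$ be the two labellings of block $i$, and let $j_i$ be its chosen slot. We say that a labelling of a block *agrees* with a term if it satisfies the literals of the term in that block.

**The tree.** Given the bits of $y$ read so far, call a term *possible* if it holds in $\rho(y')$ for some $y'$ that extends these bits. The tree runs for at most $w^2$ rounds. In each round, it outputs $0$ if no term is possible. Otherwise it takes the first possible term, reads $y_i$ for all blocks that the term mentions, and outputs $1$ if the term holds. After $w^2$ unsuccessful rounds it outputs $1$. Its height is at most $w^3$.

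Fix $y$, and write $x_i=x_i^{y_i}$ and $\tilde x_i=x_i^{1-y_i}$, so that $x=\rho(y)$. For a term $\theta$, let $B(\theta)$ be the set of blocks $i$ such that $x_i$ does not agree with $\theta$. Call $\theta$ *repairable* if $\tilde x_i$ agrees with $\theta$ for all $i\in B(\theta)$.

The term of an unsuccessful round is repairable, and its set $B(\theta)$ consists of blocks first read in that round. So the tree errs only on the following event $\mathcal B$:

> $F(x)=0$, and there are $w^2$ repairable terms whose sets $B(\theta)$ are pairwise disjoint.

**Replacing planted slots by decoys.** Consider the blocks that have $y_i=0$ and are not cancelled. Their samples $Y_i$ of $\mathcal Y$ occur in $\tilde x_i$ but not in $x_i$. Condition on all other random choices. Then $x$ and all sets $B(\theta)$ are fixed.

The event $\mathcal B$ becomes a disjunction of conditions. Each condition concerns at most $w^3$ of the $Y_i$. By disjointness, it requires each of them to satisfy a single term with at most $w$ literals.

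Erase each $Y_i$ independently with probability $3w^{-3}$, with the convention that an erased sample satisfies no nonempty term. This multiplies the probability of $\mathcal B$ by at least $(1-3w^{-3})^{w^3}\ge1/21$.

Now replace these possibly erased samples by independent decoys, one at a time. With the others fixed, the event is a $w$-DNF in the sample being replaced. By Lemma 12, its probability does not decrease. Writing $\mathbb P'$ for the resulting distribution, we obtain
$$\mathbb P[\mathcal B]\le21\,\mathbb P'[\mathcal B].$$

Under $\mathbb P'$, the triples $(x_i,\tilde x_i,j_i)$ are independent, and $x_i$ and $\tilde x_i$ differ only in slot $j_i$. Given $j_i$, the labelling $\tilde x_i$ has distribution $\mathcal N^{\otimes J}$. The distribution of $x_i$ is pointwise at least $\mathcal N^{\otimes J}/w$; when $y_i=1$, this is due to cancellation. So, with $p=w/J$, all labellings $z$ of a block and all slots $j$ satisfy
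$$\mathbb P'[\tilde x_i=z,\ j_i=j]\le p\,\mathbb P'[x_i=z].\tag{3}$$

**Encoding.** On $\mathcal B$, choose terms $\theta_1,\dots,\theta_w$ as follows. Let $\theta_m$ be the first repairable term whose set $B_m=B(\theta_m)$ avoids all blocks mentioned by $\theta_1,\dots,\theta_{m-1}$. Such a term exists, because fewer than $w^2$ blocks have been mentioned. Each $B_m$ is nonempty, because $F(x)=0$.

Let $z^{(m)}$ be obtained from $x$ by replacing $x_i$ with $\tilde x_i$ for all $i\in B_m\cup\dots\cup B_w$. We claim that $\theta_m$ is the first term satisfied by $z^{(m)}$. It is satisfied because the later sets avoid the blocks it mentions. Conversely, any term $\theta$ satisfied by $z^{(m)}$ is repairable and has $B(\theta)\subseteq B_m\cup\dots\cup B_w$. It was therefore a candidate when $\theta_m$ was chosen.

For each $i\in B_m$, the term $\theta_m$ has a literal in slot $j_i$ of block $i$. The *code* of the outcome consists of $z=z^{(1)}$ and, for each $m$:

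- a nonempty subset of $\{1,\dots,w\}$, giving the position in $\theta_m$ of the first such literal for each $i\in B_m$;
- the labellings $u_i=x_i$ for $i\in B_m$.

From $z^{(m)}$ and the $m$-th part of the code, one recovers $\theta_m$, then $B_m$ and its slots, and then $z^{(m+1)}$. Let $\hat\jmath_i$ be the slot recovered for block $i$. By independence and (3), the probability of obtaining a given code is at most
$$\mathbb P'[x=z]\ \prod_{m=1}^w\ \prod_{i\in B_m}p\ \mathbb P'\big[x_i=u_i\mid\tilde x_i=z_i,\ j_i=\hat\jmath_i\big].$$

Sum this bound over the parts of the code, from $m=w$ down to $m=1$. In each part, the conditional probabilities sum to at most $1$ over the $u_i$. The nonempty subsets then contribute at most $(1+p)^w-1\le2pw\le2w^{-6}$. The final sum over $z$ is at most $1$. Therefore
$$\mathbb P[\mathcal B]\le21\,(2w^{-6})^w\le2^{-w}.\qquad∎$$
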